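# Quickest Anomaly Detection With Unlabeled Samples: The Minimax Delay Uniformly in the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center receives the samples of $n$ heterogeneous sensors of $K$ types in an unknown, time-varying order. At an unknown time an anomaly appears. It affects one sensor at a time and may move arbitrarily. For a fixed network, Sun and Zou showed that the minimax delay is $(1+o(1))\log\gamma/I_{\beta^*}$, where $\gamma$ is the required mean time to false alarm and $I_{\beta^*}$ is the smallest Kullback–Leibler (KL) number of a family of permutation mixtures. We determine the minimax delay to first order uniformly in $n$. It is $\Psi(\gamma I_{\beta^*})/I_{\beta^*}$ for an explicit function $\Psi$. We further show that $I_{\beta^*}\sim\kappa n^{-r}$, where the integer $r\in\{1,\dots,K\}$ and the constant $\kappa$ are given by a finite-dimensional problem. Every such $r$ occurs. Hence the loss of labels can increase the delay by a factor polynomial in $n$, and a dynamic anomaly can be polynomially harder to detect than a static one. A CuSum algorithm built on a polynomial of degree $r$ attains the minimax delay as $n,\gamma\to\infty$ at any relative rates, with $O(n)$ operations per step.

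## I. Introduction

Sensor identities are most often discarded in large networks. Low-power devices omit them to save bandwidth, and participants in crowd sensing withhold them for privacy [2], [3]. Large networks are also where a single anomalous sensor is hardest to notice, since its sample is mixed with many normal ones. A design for such a network must therefore account for the number of sensors as well as the false alarm level.

Sun and Zou [1] formulated quickest anomaly detection with unlabeled samples. Their main result for a dynamic anomaly [1, Thms. 4–6] is that, for a fixed network and $\gamma\to\infty$, a weighted mixture CuSum algorithm attains the minimax delay $(1+o(1))\log\gamma/I_{\beta^*}$. The number $I_{\beta^*}$ is defined through sums over all labelings, and its dependence on $n$ is not determined there. The error term is also not uniform in $n$. As we will see, the formula is off by a constant factor or more whenever $\gamma$ is polynomial in $n$.

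In this paper, we solve the problem to first order for all network sizes at once.

### A. Contributions and Major Challenges

Our first result is a version of the optimality theorem of [1] that is uniform in $n$ (Theorem 4). The minimax delay is $(1+o(1))\Psi(\gamma I_{\beta^*})/I_{\beta^*}$ as $\gamma\to\infty$. Since $\Psi(x)\sim\log x$ as $x\to\infty$, this recovers the formula of [1] for fixed $n$. The converse comes from a non-asymptotic bound that holds for every stopping rule (Theorem 2).

Our second result identifies the information available in a large network: $I_{\beta^*}\sim\kappa n^{-r}$ (Theorem 1). With labels, the corresponding number is of order $1/n$. Without labels, an anomaly that moves among the types can cancel its own effect on all symmetric polynomial statistics of degree less than $r$. For one-bit sensors, $r-1$ is the number of sign changes in the shifts of the success probabilities.

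Our third result is a polynomial CuSum algorithm that attains the resulting delay $n^r\Psi(\kappa\gamma/n^r)/\kappa$ and never sums over labelings (Theorem 3).

There are two main challenges. First, the mixture likelihood ratio must be controlled after $r-1$ orders have canceled, on a general sample space. We do this through an exact algebraic identity for generating functions, which needs only second moments. Second, each individual type perturbs the data by much more than the least favorable mixture does. The test must nevertheless have drift at least $(1-o(1))\kappa n^{-r}$ under every type. We achieve this with polynomials whose means are known exactly, weighted by Lagrange multipliers.

### B. Related Work

Mixture likelihood ratios for unlabeled samples were shown to be optimal for hypothesis testing in [2], and for a change that affects all sensors in [3]. The latter paper also gives a fast test for finite alphabets, without a bound on its worst-case delay. For a moving anomaly with labeled samples, [4] proves exact optimality in homogeneous networks and first-order optimality in fixed heterogeneous networks.

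The closest results on the divergence concern shuffled data. Han and Niles-Weed [5] bound by $O(1/n)$ the squared total variation between permutation mixtures that differ in one component. Shvets [6] finds the sharp $1/n$ coefficient of smooth divergences for two types on a finite alphabet, when one user switches type. That result corresponds to a special case of $r=1$ here. The covariance form (3) and the representation (11) appear there in that setting. To our knowledge, the exponent $r$ and the constant $\kappa$ of the minimax problem are new.

The principle that matching moments brings such distributions closer is known for Poisson binomial and multinomial laws [7], [8]. Products of the form $\prod_i(1+vf(X_i))$ are a classical tool for symmetric statistics [9].

We use Lorden's criterion [10]. The function $\Psi$ describes the optimal CuSum tradeoff for Brownian motion [11], [12]. Our lower bound starts from an inequality of Moustakides [13] and adapts the continuous-time argument of [14] to discrete time.

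## II. Problem Formulation

The network has $n_k\ge1$ sensors of type $k$, $1\le k\le K$, and $n=\sum_kn_k$. A sensor of type $k$ has density $p_k$ when normal and $q_k$ when affected. Samples are independent across sensors and over time. At time $t$ the fusion center receives the vector $X^n[t]$ of all samples, in an unknown order.

No sensor is affected before the change point $\nu$. At each $t\ge\nu$ exactly one sensor is affected, and its type is $S[t]$. The trajectory $S$ and the sequence of labelings $\Omega$ are deterministic and unknown. As in [1], for a stopping time $\tau$ let
$$\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\sup_{S,\Omega}\operatorname{ess\,sup}\mathbb E^{S,\nu}_\Omega\big[(\tau-\nu)^+\mid X^n[1],\dots,X^n[\nu-1]\big],\qquad \mathrm{WARL}(\tau)=\inf_\Omega\mathbb E^\infty_\Omega[\tau].$$
The minimax delay is
$$\mathcal D(n,\gamma)=\inf\{\mathrm{WADD}(\tau):\mathrm{WARL}(\tau)\ge\gamma\}.$$

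We consider a sequence of networks in which $K$ and the densities are fixed and $n_k/n\to\alpha_k>0$. Let $\Delta$ be the probability simplex on $\{1,\dots,K\}$. We assume the following throughout.

- **(A1)** $q_k\ll p_k$, and $\rho_k=q_k/p_k-1$ belongs to $L^2(p_k)$ for every $k$.
- **(A2)** $\int\min_kp_k>0$.
- **(A3)** No $\beta\in\Delta$ satisfies $\sum_{k:p_k=p_l}\beta_k(q_k-p_k)=0$ for all $l$.

Condition (A3) holds if the $p_k$ are distinct and $q_k\ne p_k$. If it fails, a randomly moving anomaly leaves the law of the unlabeled data unchanged, and detection is impossible.

Let $\widetilde{\mathbb P}_0$ be the law of $X^n$ under a uniformly random labeling with no anomaly. Let $\widetilde{\mathbb P}^k$ be the corresponding law when a sensor of type $k$ is affected. Their expectations are $\mathbb E_0$ and $\mathbb E_k$. A symmetric function of $X^n$ has the same law under every labeling. Put
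$$L_k=\frac{d\widetilde{\mathbb P}^k}{d\widetilde{\mathbb P}_0},\qquad L_\beta=\sum_k\beta_kL_k,\qquad I_\beta=\mathbb E_0[L_\beta\log L_\beta].$$
Let $\beta^*$, which depends on $n$, minimize $I_\beta$ over $\Delta$. We use [1, Lemma 1], a case of Csiszár's projection inequality [15]:
$$\mathbb E_k[\log L_{\beta^*}]\ge I_{\beta^*}\quad\text{for every }k.\tag{1}$$

Finally, define
$$h(x)=e^x-x-1,\qquad g(x)=e^{-x}+x-1,\qquad \Psi(h(b))=g(b)\quad(b\ge0).$$
Since $\Psi'(h(b))=e^{-b}$, the function $\Psi$ is increasing and concave, with $\Psi(0)=0$. It satisfies $\Psi(x)\sim x$ as $x\to0$ and $\Psi(x)\sim\log x$ as $x\to\infty$. By concavity,
$$\min(1,\theta)\Psi(x)\le\Psi(\theta x)\le\max(1,\theta)\Psi(x),\qquad\theta,x\ge0.\tag{2}$$

## III. Information in a Large Network

### A. The Detection Order

Let $\bar p=\sum_k\alpha_kp_k$, and let $\mathcal U$ be the set of linear combinations $u$ of $p_1,q_1,\dots,p_K,q_K$ with $\int u=0$. The functions $u/\bar p$, $u\in\mathcal U$, form a space of dimension $D\le2K-1$. By (A1) they belong to every $L^2(p_k)$. By (A2),
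$$C(f,f')=\sum_k\alpha_k\operatorname{Cov}_{p_k}(f,f')\tag{3}$$
is an inner product on this space. Fix an orthonormal basis $f=(f_1,\dots,f_D)$, and define the vectors
$$m_k=\int fp_k,\qquad a_k=\int f(q_k-p_k).$$
For $v\in\mathbb R^D$, consider the power series
$$R_k(v)=\frac{a_k\cdot v}{1+m_k\cdot v}=\sum_{j\ge1}A_{j,k}(v),\qquad A_{j,k}(v)=(a_k\cdot v)(-m_k\cdot v)^{j-1}.$$
Put $A_{j,\beta}=\sum_k\beta_kA_{j,k}$. For a polynomial $Q=\sum_\mu Q_\mu v^\mu$ and a power series $R$, written with multi-indices $\mu$, let $\langle Q,R\rangle=\sum_\mu\mu!\,Q_\mu R_\mu$ and $\|Q\|^2=\langle Q,Q\rangle$.

Let $B_0=\Delta$ and $B_j=\{\beta\in\Delta:A_{1,\beta}=\dots=A_{j,\beta}=0\}$. We define the *detection order* $r$ and the constant $\kappa$ by
$$r=\min\{j:B_j=\emptyset\},\qquad\kappa=\frac12\min_{\beta\in B_{r-1}}\|A_{r,\beta}\|^2.\tag{4}$$
Let $\beta^\circ$ attain this minimum, and write $\iota_n=\kappa n^{-r}$. Finding $r$, $\kappa$ and $\beta^\circ$ takes linear feasibility checks and one quadratic program, none of which involves $n$.

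**Lemma 1.** *We have $1\le r\le K$ and $\kappa>0$. There is a polynomial $Q$ of degree $r$, with no constant term and with leading homogeneous part $A_{r,\beta^\circ}$, such that $\langle Q,R_k\rangle\ge2\kappa$ for every $k$.*

The proof is in Appendix A. The next lemma shows that the weights $\beta^\circ$ hide the anomaly up to order $r$.

**Lemma 2.** *Under $\widetilde{\mathbb P}_0$, the variables $n^r(L_{\beta^\circ}-1)^2$ are uniformly integrable, and $\limsup_n n^r\,\mathbb E_0(L_{\beta^\circ}-1)^2\le2\kappa$.*

The proof is in Appendix B.

### B. A Polynomial Statistic

Let $f^{(n)}$ be $f$ with each coordinate clipped to $[-\log n,\log n]$. Let $m_k^{(n)},a_k^{(n)},R_k^{(n)}$ be the quantities above with $f^{(n)}$ in place of $f$. Define symmetric statistics $H_\mu$ by the formal expansion
$$\Gamma(v)=\frac{\prod_{i=1}^n\big(1+v\cdot f^{(n)}(X_i)\big)}{\prod_{k=1}^K\big(1+v\cdot m_k^{(n)}\big)^{n_k}}=\sum_\mu H_\mu\frac{v^\mu}{\mu!}.$$
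By independence, coefficient by coefficient,
$$\mathbb E_0\Gamma(v)=1,\qquad\mathbb E_k\Gamma(v)=1+R_k^{(n)}(v).\tag{5}$$
With $Q$ from Lemma 1, set
$$Z=n^{-r}\sum_\mu Q_\mu H_\mu,\qquad\bar Z=\max\{-1,\min\{Z,1\}\},\qquad Y^{\rm P}=\bar Z-\log\mathbb E_0e^{\bar Z}.\tag{6}$$

Only the terms of $\Gamma$ of degree at most $r$ are needed. Multiplying in one sample at a time yields $Z$ in $O\big(nD\binom{D+r}{r}\big)$ operations. The normalizing constant in (6) is computed offline. When $r=1$, $Z$ is a centered average of one scalar function of the samples.

**Lemma 3.** *We have $\mathbb E_0e^{Y^{\rm P}}=1$. As $n\to\infty$, for every $k$,*
$$\mathbb E_kY^{\rm P}\ge(1-o(1))\iota_n,\qquad\mathbb E_k(Y^{\rm P})^4=O(n^{-2r}\log^{4r}n).$$

The proof is in Appendix C. The two lemmas together determine the least favorable KL number.

**Theorem 1.** *We have $I_{\beta^*}>0$ for every $n$. As $n\to\infty$,*
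$$I_{\beta^*}\sim I_{\beta^\circ}\sim\tfrac12\mathbb E_0(L_{\beta^\circ}-1)^2\sim\kappa n^{-r}.$$

*Proof.* Identity (5) also holds without clipping. It then gives a statistic with mean $0$ under $\widetilde{\mathbb P}_0$ and mean $\langle Q,R_k\rangle\ge2\kappa$ under each $\widetilde{\mathbb P}^k$. Hence $I_{\beta^*}>0$.

For the asymptotics we use the following elementary fact.

> **(U)** Suppose $\zeta_n\ge0$, $\zeta_n/\iota_n$ is uniformly integrable, $\omega_n\ge0$, and $\omega_n\to1$ in probability. Then $\mathbb E[\omega_n\zeta_n]\ge\mathbb E\zeta_n-o(\iota_n)$. If the $\omega_n$ are uniformly bounded, then $\mathbb E[\omega_n\zeta_n]=\mathbb E\zeta_n+o(\iota_n)$.

Let $\varphi(x)=x\log x-x+1$, so that $I_\beta=\mathbb E_0\varphi(L_\beta)$. We have $0\le\varphi(x)\le(x-1)^2$, and $\varphi(x)\sim(x-1)^2/2$ as $x\to1$. By Lemma 2 and (U),
$$I_{\beta^*}\le I_{\beta^\circ}=\tfrac12\mathbb E_0(L_{\beta^\circ}-1)^2+o(\iota_n)\le(1+o(1))\iota_n.$$
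Conversely, the variational formula for KL divergence and Lemma 3 give $I_{\beta^*}\ge\sum_k\beta_k^*\,\mathbb E_kY^{\rm P}\ge(1-o(1))\iota_n$. ∎

## IV. Quickest Dynamic Anomaly Detection

### A. Universal Lower Bound on WADD

Define
$$J_\beta=\mathbb E_0\big[\varphi(L_\beta)\mathbf 1\{L_\beta\le1\}+h(\log L_\beta)\mathbf 1\{L_\beta>1\}\big].$$
This is positive whenever $I_\beta$ is.

**Theorem 2.** *For every $n$, every $\gamma>0$ and every $\beta\in\Delta$,*
$$\mathcal D(n,\gamma)\ge\frac{\Psi(\gamma J_\beta)}{I_\beta}-1.$$

The proof is in Appendix D. The integrand of $J_\beta$ is at most $(L_\beta-1)^2$, and it is asymptotic to half of this as $L_\beta\to1$. So Lemma 2, Theorem 1 and (U) give $J_{\beta^\circ}\sim\iota_n$. By (2), $\Psi(\gamma\iota_n)/\iota_n\ge\Psi(1)\min(\gamma,1/\iota_n)$, which makes the term $-1$ negligible. Using (2) once more,
$$\mathcal D(n,\gamma)\ge(1-o(1))\frac{\Psi(\gamma\iota_n)}{\iota_n}\qquad\text{as }n,\gamma\to\infty.\tag{7}$$

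### B. Polynomial CuSum and Weighted Mixture CuSum

Let $Y$ be a symmetric statistic with values in $[-\infty,\infty)$, not almost surely zero, such that $\mathbb E_0e^Y=1$. Define
$$W[0]=0,\qquad W[t]=\big(W[t-1]+Y(X^n[t])\big)^+,\qquad T(Y,b)=\inf\{t:W[t]\ge b\}.$$
Put
$$\Lambda(b)=\mathbb E_0[h(Y)\mathbf 1\{Y\ge-1\}]+b\,\widetilde{\mathbb P}_0(Y<-1).$$
The ratio $h(b)/\Lambda(b)$ increases from $0$ to $\infty$ on $(0,\infty)$. Let $b_\gamma$ be the point at which it equals $\gamma$.

The *polynomial CuSum* is $T_{\rm P}=T(Y^{\rm P},b_\gamma)$. We also consider $T_*=T(\log L_{\beta^*},b_\gamma)$, which is the weighted mixture CuSum of [1] with the threshold $b_\gamma$ in place of $\log\gamma$. For $T_*$ we need one more condition, which coincides with (A1) when $r=1$.

- **(A4)** $\rho_k\in L^{2r}(p_k)$ for every $k$.

**Theorem 3.**

1. *For every $n$ and $b>0$, $\mathrm{WARL}(T(Y,b))\ge h(b)/\Lambda(b)$. In particular, $T_{\rm P}$ and $T_*$ meet the false alarm constraint.*
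2. *As $n,\gamma\to\infty$ at any relative rates, $\mathrm{WADD}(T_{\rm P})\le(1+o(1))\Psi(\gamma\iota_n)/\iota_n$. Under (A4), the same bound holds for $T_*$.*
3. *For fixed $n$ and $\gamma\to\infty$, $\mathrm{WADD}(T_*)\le(1+o(1))\log\gamma/I_{\beta^*}$.*

The proof is in Appendix E. Part 3 is the bound of [1] for the new threshold.

### C. Optimality Uniformly in the Network Size

We can now state the main result.

**Theorem 4.** *Assume (A1)–(A3).*

1. *The minimax delay satisfies*
$$\lim_{\gamma\to\infty}\ \sup_n\left|\frac{\mathcal D(n,\gamma)}{\Psi(\gamma I_{\beta^*})/I_{\beta^*}}-1\right|=0.$$
2. *As $n,\gamma\to\infty$ at any relative rates,*
$$\mathcal D(n,\gamma)\sim\mathrm{WADD}(T_{\rm P})\sim\frac{n^r}{\kappa}\,\Psi\!\left(\frac{\kappa\gamma}{n^r}\right).$$
3. *Under (A4), $\lim_{\gamma\to\infty}\sup_n\mathrm{WADD}(T_*)/\mathcal D(n,\gamma)=1$.*

*Proof.* Part 2 follows from (7) and Theorem 3.

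For parts 1 and 3, take any sequence of pairs $(n,\gamma)$ with $\gamma\to\infty$. By passing to a subsequence, we may assume that $n$ is constant or tends to infinity. If $n$ is constant, Theorem 2 with $\beta=\beta^*$ and Theorem 3 show that $\mathcal D(n,\gamma)$ and $\mathrm{WADD}(T_*)$ are both asymptotic to $\log\gamma/I_{\beta^*}\sim\Psi(\gamma I_{\beta^*})/I_{\beta^*}$. If $n\to\infty$, Theorem 1 and (2) give $\Psi(\gamma I_{\beta^*})/I_{\beta^*}\sim\Psi(\gamma\iota_n)/\iota_n$, and both claims follow from (7) and Theorem 3. ∎

Theorem 4 exhibits a transition at $\gamma\asymp n^r$. For $n,\gamma\to\infty$,
$$\mathcal D(n,\gamma)\sim\begin{cases}\gamma,&\gamma/n^r\to0,\\[2pt]\kappa^{-1}n^r\log(\gamma/n^r),&\gamma/n^r\to\infty.\end{cases}\tag{8}$$
In the first regime, no algorithm improves to first order on an alarm that ignores the data.

The change of threshold matters. Let $\gamma=n^c$ with $c>r$, and use the threshold $b=\log\gamma$ of [1]. Estimate (17) in Appendix E gives $\Lambda(b)=O((1+b)\iota_n)$. Theorem 3(1) and Theorem 2 then show that the delay is at least $(1-o(1))\log\gamma/\iota_n$. This is $c/(c-r)$ times the optimum.

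## V. Static Anomaly

Let $\mathcal D_{\rm s}(n,\gamma)$ be the minimax delay when only constant trajectories are allowed.

Suppose first that the affected type is known to be $k$. All the arguments above remain valid with $\Delta$ replaced by its $k$th vertex. In that case $r=1$, $Q(v)=a_k\cdot v$, and the constant is $\kappa_k=|a_k|^2/2>0$. Let $Y^{(k)}$ be the corresponding statistic (6). Let $T_{\rm s}$ stop when the first of the $K$ rules $T(Y^{(k)},b_{K\gamma})$ stops.

**Theorem 5.** *We have $\mathrm{WARL}(T_{\rm s})\ge\gamma$. If $n\to\infty$ and $\gamma/n\to\infty$, then*
$$\mathcal D_{\rm s}(n,\gamma)\sim\frac{n\log(\gamma/n)}{\min_k\kappa_k},$$
*and $T_{\rm s}$ attains this delay.*

*Proof.* The lower bound is (7), applied to each $k$ separately.

Let $W_k$, $\Lambda_k$ and $b_k$ belong to the $k$th rule. By the first step of Appendix E, $\sum_kh(W_k[t])/\Lambda_k(b_k)-Kt$ is a supermartingale up to $T_{\rm s}$ when there is no change. At $T_{\rm s}$ the sum is at least $K\gamma$, so $\mathrm{WARL}(T_{\rm s})\ge\gamma$.

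When type $k$ is affected, Theorem 3(2) bounds the delay by $(1+o(1))(n/\kappa_k)\Psi(K\gamma\kappa_k/n)\sim n\log(\gamma/n)/\kappa_k$. ∎

Thus a static anomaly always has order one. The same holds for a moving anomaly with labels. There the likelihood ratio is $1+G_\beta$, with $G_\beta$ as in (11). Its variance is $\sum_k\beta_k^2\|\rho_k\|_{L^2(p_k)}^2/n_k$, and by (U) its KL number is also of order $1/n$. Orders $r\ge2$ arise only when motion and the loss of labels occur together.

## VI. Examples

**Independent perturbations.** If the functions $q_k-p_k$ are linearly independent, then $r=1$. In this case $2\kappa$ is the squared distance from the origin to the convex hull of $a_1,\dots,a_K$. Gaussian sensors with a common variance and $2K$ distinct means are an example, and they satisfy (A1)–(A4).

**One-bit sensors.** Let $p_k$ and $q_k$ be Bernoulli with parameters $\theta_k$ and $\theta_k+d_k$, where $0<\theta_1<\dots<\theta_K<1$ and $d_k\ne0$. Put $\sigma^2=\sum_k\alpha_k\theta_k(1-\theta_k)$.

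**Proposition 1.** *If $d_1,\dots,d_K$ has $c$ sign changes, then $r=c+1$. If the signs alternate, then $r=K$ and*
$$\kappa=\frac{K!}{2\sigma^{2K}}\left(\sum_{k=1}^K\frac1{|d_k|\prod_{l\ne k}|\theta_k-\theta_l|}\right)^{-2}.\tag{9}$$

*Proof.* Here $D=1$ and $f(x)=(x-\bar\theta)/\sigma$, where $\bar\theta=\sum_k\alpha_k\theta_k$. Hence
$$A_{j,\beta}(v)=(-1)^{j-1}\sigma^{-j}v^j\sum_k\beta_kd_k(\theta_k-\bar\theta)^{j-1}.$$
So $\beta\in B_j$ if and only if $\sum_k\beta_kd_k\pi(\theta_k)=0$ for all polynomials $\pi$ of degree less than $j$.

Some polynomial of degree $c$ has the sign of $d_k$ at every $\theta_k$. Therefore $B_{c+1}=\emptyset$. Next, choose $c+1$ indices at which the signs alternate. On them take $\beta_k\propto1/(|d_k|\prod_l|\theta_k-\theta_l|)$, where $l$ runs over the other chosen indices. Then $\sum_k\beta_kd_k\pi(\theta_k)$ is a multiple of the $c$th divided difference of $\pi$, so $\beta\in B_c$.

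If $c=K-1$, this $\beta$ is the only point of $B_{K-1}$. The divided difference of a monic polynomial of degree $K-1$ equals one, and $\|v^K\|^2=K!$. This gives (9). ∎

For instance, take two equally large types whose parameters change as $0.2\to0.5$ and $0.8\to0.6$. Then $r=2$, $\kappa=0.2025$ and $\min_k\kappa_k=0.125$. For $n\to\infty$ and $\gamma/n^2\to\infty$,
$$\mathcal D_{\rm s}(n,\gamma)\sim8n\log(\gamma/n),\qquad\mathcal D(n,\gamma)\sim\tfrac{400}{81}\,n^2\log(\gamma/n^2).$$

## VII. Conclusion

We determined the minimax delay for a dynamic anomaly with unlabeled samples to first order, uniformly in the number of sensors. It is governed by an integer $r\le K$ and a constant $\kappa$, and in large networks a CuSum algorithm of linear complexity attains it. Our results keep the number of types and their distributions fixed. Networks in which these vary with $n$ remain open.

## Appendix A: Proof of Lemma 1

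Let $e_s=\sum_k\alpha_k(f_s-m_{k,s})p_k$ for $1\le s\le D$. Since $f_s\bar p\in\mathcal U$, we have $e_s\in\mathcal U$. Also $\int f_{s'}e_s=C(f_s,f_{s'})=\mathbf 1\{s=s'\}$. So $e_1,\dots,e_D$ is the basis of $\mathcal U$ dual to $f$. Because $\int f\bar p=0$,
$$q_k-p_k=\sum_sa_{k,s}e_s,\qquad p_k-\bar p=\sum_sm_{k,s}e_s.\tag{10}$$

Suppose $\beta\in B_K$. Group the types into classes $c$ with equal $p_k$. Let $m_c$ be the common value of $m_k$ in class $c$, and let $\bar a_c=\sum_{k\in c}\beta_ka_k$. By (10), the $m_c$ are distinct. We have
$$\sum_c(\bar a_c\cdot v)(m_c\cdot v)^{j-1}=0,\qquad1\le j\le K.$$
For a dense set of $v$ the numbers $m_c\cdot v$ are distinct, and this Vandermonde system forces $\bar a_c\cdot v=0$. Hence every $\bar a_c$ vanishes, which by (10) contradicts (A3). Thus $r\le K$. Since $B_{r-1}$ is compact and $B_r$ is empty, $\kappa>0$.

By optimality in (4), the linear function $\beta\mapsto\langle A_{r,\beta^\circ},A_{r,\beta}\rangle$ has minimum $2\kappa$ on the polytope $B_{r-1}$. Linear programming duality gives multipliers for the constraints $A_{j,\beta}=0$, $j<r$. These are homogeneous polynomials $Q_j$ of degree $j$ such that
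$$\langle A_{r,\beta^\circ},A_{r,k}\rangle+\sum_{j<r}\langle Q_j,A_{j,k}\rangle\ge2\kappa\quad\text{for all }k.$$
Take $Q=A_{r,\beta^\circ}+\sum_{j<r}Q_j$. ∎

## Appendix B: Proof of Lemma 2

### Preliminaries

Fix a labeling, let $k(i)$ be the type of $X_i$, and let $\mathbb E$ denote expectation with no anomaly. Let $\mathcal S$ be the $\sigma$-field of permutation-invariant events. For bounded symmetric $\Phi$ and $k(i)=k$, we have $\mathbb E_k\Phi=\mathbb E[(1+\rho_k(X_i))\Phi]$. Therefore
$$L_\beta-1=\mathbb E[G_\beta\mid\mathcal S],\qquad G_\beta=\sum_k\frac{\beta_k}{n_k}\sum_{i:k(i)=k}\rho_k(X_i).\tag{11}$$
In particular, $\mathbb E_0(L_k-1)^2=O(1/n)$.

We need two moment estimates. Consider a sum, over distinct indices $i_1,\dots,i_j$, of products of centered functions of $X_{i_1},\dots,X_{i_j}$, with bounded coefficients.

- **(M2)** Its $L^2$ norm is at most a constant times $n^{j/2}$ times the product of the largest $L^2$ norms of the $j$ factors. This holds because terms with different index sets are orthogonal.
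- **(M4)** If the factors are bounded by $M$, its fourth moment is $O(M^{4j}n^{2j})$. This holds because a nonzero term of the expanded fourth power contains each index at least twice. The bound remains true if the functions of one fixed $X_i$ are not centered.

Let $\xi_i=f(X_i)-m_{k(i)}$. For $|\mu|=j$, let $(s_1,\dots,s_j)$ list each $s$ exactly $\mu_s$ times, and put
$$\Xi_\mu=\sum_{i_1,\dots,i_j\text{ distinct}}\xi_{i_1,s_1}\cdots\xi_{i_j,s_j}.$$
By orthonormality of $f$, the matrix $n^{-1}\sum_i\operatorname{Cov}(\xi_i)$ converges to the identity. Pairing the factors gives, for $|\mu|=|\mu'|=j$,
$$\mathbb E[\Xi_\mu\Xi_{\mu'}]=n^j\big(\mu!\,\mathbf 1\{\mu=\mu'\}+o(1)\big).\tag{12}$$
The same holds with $f^{(n)}$ in place of $f$, since $f^{(n)}\to f$ in every $L^2(p_k)$.

By (11), it suffices to find a statistic of the labeled data that has small norm and the same conditional expectation as $G_{\beta^\circ}$. We construct it from generating functions.

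For integrable $u$ and bounded $z$, write $u(z)=\int uz$. Let $\mathcal V_k$ be the set of $u\ll p_k$ with $\int u=0$ and $\int u^2/p_k<\infty$. For $u\in\mathcal V_k$, the *generator* $[u]_k$ is the function
$$z\mapsto u(z)/p_k(z),\qquad\|z-1\|_\infty<1/2.$$
Let $\mathfrak m^j$ be the linear span of all products of $j$ or more generators.

### Step 1: Linear relations hold modulo $\mathfrak m^2$

*If $u_k\in\mathcal V_k$ and $\sum_ku_k=0$, then $\sum_k[u_k]_k\in\mathfrak m^2$.*

Let $c$ be the probability density proportional to $\min_kp_k$. Each $c/p_k$ is bounded, so $p_k-c\in\mathcal V_k$. For $u\in\mathcal V_k\cap\mathcal V_l$, direct calculation gives
$$[u]_k-[u]_l=[u]_k[p_l-c]_l-[u]_l[p_k-c]_k\in\mathfrak m^2.\tag{13}$$
Put $w_l=\alpha_lp_l/\bar p$, so that $\sum_lw_l=1$. Define
$$u_{kl}=w_lu_k-w_ku_l-c\int(w_lu_k-w_ku_l).$$
We have $\int(w_lu_k)^2/p_k\le\int u_k^2/p_k$ and $\int(w_lu_k)^2/p_l\le(\alpha_l/\alpha_k)\int u_k^2/p_k$. Hence $u_{kl}\in\mathcal V_k\cap\mathcal V_l$. Moreover, $u_{kl}=-u_{lk}$ and $\sum_lu_{kl}=u_k$. By (13),
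$$\sum_k[u_k]_k=\sum_{k<l}\big([u_{kl}]_k-[u_{kl}]_l\big)\in\mathfrak m^2.$$

### Step 2: Vanishing to order $r+1$ implies membership in $\mathfrak m^{r+1}$

*If $\pi\in\mathfrak m^1$ and $\pi(1+\varepsilon w)=O(\varepsilon^{r+1})$ as $\varepsilon\to0$ for every bounded $w$, then $\pi\in\mathfrak m^{r+1}$.*

Suppose $\pi\in\mathfrak m^j$ with $j\le r$, and fix a representation of it. Among its finitely many generators, select $[u_1]_{k_1},\dots,[u_N]_{k_N}$ so that $u_1,\dots,u_N$ is a basis of the span of all the numerators. By Step 1, every other generator in the representation is a linear combination of these modulo $\mathfrak m^2$. Thus, for some homogeneous polynomial $\Pi$ of degree $j$,
$$\pi-\Pi([u_1]_{k_1},\dots,[u_N]_{k_N})\in\mathfrak m^{j+1}.$$
Since $[u]_k(1+\varepsilon w)=\varepsilon u(w)+O(\varepsilon^2)$, comparing coefficients of $\varepsilon^j$ gives $\Pi(u_1(w),\dots,u_N(w))=0$ for all bounded $w$. By linear independence, the argument of $\Pi$ ranges over all of $\mathbb R^N$. So $\Pi=0$ and $\pi\in\mathfrak m^{j+1}$. Induction on $j$ proves the claim.

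### Step 3: An exact identity

Write $A=A_{r,\beta^\circ}$, and let
$$\mathcal R=\sum_k\beta_k^\circ[q_k-p_k]_k,\qquad y_s=\sum_k\alpha_k[(f_s-m_{k,s})p_k]_k.$$
For bounded $w$, put $v=(e_1(w),\dots,e_D(w))$. Then $y(1+\varepsilon w)=\varepsilon v+O(\varepsilon^2)$. By (10) and $\beta^\circ\in B_{r-1}$,
$$\mathcal R(1+\varepsilon w)=\sum_k\beta_k^\circ R_k\!\left(\frac{\varepsilon v}{1+\varepsilon\bar p(w)}\right)=\varepsilon^rA(v)+O(\varepsilon^{r+1}).$$
Step 2 now yields
$$\mathcal R=A(y_1,\dots,y_D)+\pi,\qquad\pi\in\mathfrak m^{r+1}.\tag{14}$$
Both sides are finite sums of products of generators, and they do not depend on $n$.

### Step 4: From generating functions to statistics

Let $n$ be large. To a product $[u_1]_{k_1}\cdots[u_j]_{k_j}$, associate the average $U$ of $\prod_l(u_l/p_{k_l})(X_{i_l})$ over all distinct $i_1,\dots,i_j$ with $k(i_l)=k_l$. By independence,
$$\mathbb E\Big[U\prod_iz(X_i)\Big]=\prod_l[u_l]_{k_l}(z)\,\prod_kp_k(z)^{n_k}.$$
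The statistic associated with $\mathcal R$ is $G_{\beta^\circ}$. Let $U'$ and $U''$ be those associated with fixed expansions of $A(y)$ and $\pi$. By (14),
$$\mathbb E\Big[(G_{\beta^\circ}-U'-U'')\prod_iz(X_i)\Big]=0$$
for $z$ near $1$. The left side is a polynomial along every line, so it vanishes for all bounded $z$. By polarization, the signed measure $(G_{\beta^\circ}-U'-U'')\,d\mathbb P$ has a symmetrization that vanishes on all rectangles, and hence vanishes identically. Together with (11), this gives
$$L_{\beta^\circ}-1=\mathbb E[U'+U''\mid\mathcal S].\tag{15}$$

By (M2), $\|U''\|_2=O(n^{-(r+1)/2})$. In $U'$, each tuple of $r$ distinct indices receives the weight $\prod_l\alpha_{k(i_l)}$ divided by the number of tuples with the same types. This weight is $(1+o(1))n^{-r}$, uniformly. By (M2),
$$\Big\|U'-n^{-r}\sum_\mu A_\mu\Xi_\mu\Big\|_2=o(n^{-r/2}).$$
By (12), $n^r\mathbb E(U')^2\to\|A\|^2=2\kappa$. Conditional expectation contracts $L^2$, so (15) proves the bound on the second moment.

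Finally, fix $\varepsilon>0$ and approximate each factor in $U'$ in $L^2$ by a bounded centered function. By (M2) and (M4), for large $n$ the variable $n^{r/2}(U'+U'')$ is the sum of a term bounded in $L^4$ uniformly in $n$ and a term with $L^2$ norm at most $\varepsilon$. Conditional expectation preserves this decomposition. Since $\varepsilon$ is arbitrary, $n^r(L_{\beta^\circ}-1)^2$ is uniformly integrable. ∎

## Appendix C: Proof of Lemma 3

The normalization $\mathbb E_0e^{Y^{\rm P}}=1$ holds by definition. By dominated convergence, $m_k^{(n)}\to m_k$ and $a_k^{(n)}\to a_k$. So (5) and Lemma 1 give
$$\mathbb E_0Z=0,\qquad\mathbb E_kZ=n^{-r}\langle Q,R_k^{(n)}\rangle\ge(2-o(1))\iota_n.$$

Fix a labeling and now let $\xi_i=f^{(n)}(X_i)-m^{(n)}_{k(i)}$. Then
$$\Gamma(v)=\prod_i\left(1+\frac{v\cdot\xi_i}{1+v\cdot m^{(n)}_{k(i)}}\right).$$
Expanding the product shows that $H_\mu$ equals $\Xi_\mu$ plus sums of products of fewer than $|\mu|$ factors $\xi_{i,s}$. These products have distinct indices and bounded coefficients. By (12) and (M2),
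$$\mathbb E_0Z^2=n^{-r}\big(\|A_{r,\beta^\circ}\|^2+o(1)\big)=(2+o(1))\iota_n.$$
By (M4), $\mathbb E_kZ^4=O(n^{-2r}\log^{4r}n)$ for $k=0,1,\dots,K$. In particular, the third and fourth absolute moments of $Z$ are $o(\iota_n)$.

We have $|Z-\bar Z|\le Z^4$, and $e^x\le1+x+x^2/2+|x|^3$ for $|x|\le1$. These facts and Jensen's inequality give
$$-o(\iota_n)\le\log\mathbb E_0e^{\bar Z}\le(1+o(1))\iota_n,\qquad\mathbb E_k\bar Z\ge(2-o(1))\iota_n.$$
Both remaining claims follow. ∎

## Appendix D: Proof of Theorem 2

Let $\mathrm{WARL}(\tau)\ge\gamma$ and $d=\mathrm{WADD}(\tau)+1<\infty$. Write $L,I,J$ for $L_\beta,I_\beta,J_\beta$, and let $\mathcal F_t$ be the observed filtration.

**Step 1: Reduction to a simple problem.** Under $\mathbb P^\infty$, let the vectors $X^n[t]$ be i.i.d. with law $\widetilde{\mathbb P}_0$. Under $\mathbb P^\nu$, let their law switch to $\sum_k\beta_k\widetilde{\mathbb P}^k$ at time $\nu$. Averaging over labelings gives $\mathbb E^\infty\tau\ge\gamma$. We also have
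$$\mathbb E^\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}]\le d\,\mathbf 1\{\tau\ge\nu\}\quad\text{a.s.}\tag{16}$$
To see this, truncate $(\tau-\nu+1)^+$ at $N$. Its conditional expectation is then a finite average of conditional expectations under deterministic post-change labelings and trajectories. Each of these is at most $d$ almost surely under every pre-change labeling, and hence under their mixture. Letting $N\to\infty$ proves (16).

Inequality (16) is preserved when $\tau$ is replaced by $\tau\wedge N$. So it suffices to prove, for bounded $\tau$ satisfying (16), that $J\,\mathbb E^\infty\tau\le h(b)$, where $b>0$ solves $g(b)=Id$. Monotone convergence then gives $\gamma J\le h(b)$, that is, $\Psi(\gamma J)\le Id$.

**Step 2: Moustakides' inequality [13].** Let $L[t]=L(X^n[t])$. Put $V_0=0$, $\bar V_t=\max(V_t,1)$ and $V_{t+1}=\bar V_tL[t+1]$. By induction,
$$\bar V_t=\sum_{j=0}^t(1-V_j)^+\prod_{i=j+1}^tL[i].$$
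A change of measure and (16) give
$$\mathbb E^\infty\sum_{t<\tau}\bar V_t=\sum_{j\ge0}\mathbb E^\infty\Big[(1-V_j)^+\,\mathbb E^{j+1}[(\tau-j)^+\mid\mathcal F_j]\Big]\le d\,\mathbb E^\infty\sum_{j<\tau}(1-V_j)^+=d\,\mathbb E^\infty V_\tau.$$
The last equality holds because $\mathbb E^\infty[V_{j+1}-V_j\mid\mathcal F_j]=(1-V_j)^+$.

**Step 3: A convex test function.** Let $F(x)=(x+1)\log x-2(x-1)$ for $x\ge1$, and $F(x)=0$ for $0\le x\le1$. Then $F''(x)=(x-1)^+/x^2$. For $u\ge1$ and $x\ge0$,
$$F(ux)-F(u)-uF'(u)(x-1)\le(u-1)\varphi(x)+F(x).$$
Indeed, both sides and their first derivatives vanish at $x=1$. The second derivatives are ordered because $(ux-1)^+\le(u-1)x+(x-1)^+$.

Apply this with $u=\bar V_t$ and $x=L[t+1]$. Note that $F(V_t)=F(\bar V_t)$, $\mathbb E_0L=1$ and $I-\mathbb E_0F(L)=J$. Summing over $t<\tau$ and using Step 2,
$$\mathbb E^\infty F(V_\tau)\le I\,\mathbb E^\infty\sum_{t<\tau}\bar V_t-J\,\mathbb E^\infty\tau\le g(b)\,\mathbb E^\infty V_\tau-J\,\mathbb E^\infty\tau.$$
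The tangent to the convex function $F$ at $e^b$ gives $F(x)\ge g(b)x-h(b)$ for all $x\ge0$. Hence $J\,\mathbb E^\infty\tau\le h(b)$. ∎

## Appendix E: Proof of Theorem 3

### Part 1

For $0\le w<b$, let
$$\delta(w,y)=h((w+y)^+)-h(w)-(e^w-1)(e^y-1).$$
Without the positive part this expression equals $h(y)$. Since $h\ge0=h(0)$, we have $\delta(w,y)\le h(y)$. If $-w\le y<-1$, then $h(y)\le|y|\le b$. If $y<-w$, then $\delta(w,y)\le-h(w)+e^w-1=w\le b$. Therefore $\mathbb E_0\delta(w,Y)\le\Lambda(b)$.

Because $\mathbb E_0e^Y=1$ and $Y$ is symmetric, $h(W[t])-t\Lambda(b)$ is a supermartingale up to $T=T(Y,b)$ under every labeling. Optional stopping gives $h(b)\,\mathbb P^\infty_\Omega(T\le N)\le\Lambda(b)\,\mathbb E^\infty_\Omega T$ for all $N$. This proves part 1.

### Part 2

Write $\iota=\iota_n$. We prove the bound for any sequence of statistics $Y$ with $\mathbb E_0e^Y=1$ that satisfies, for every $k$,

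- **(C1)** $\mathbb E_kY\ge(1-o(1))\iota$;
- **(C2)** $\mathbb E_k[(Y^+)^2\mathbf 1\{L_k>2\}]=o(\iota)$.

**Step 1: $Y$ is close to $\log L_{\beta^\circ}$.** The KL divergence of $L_{\beta^\circ}\widetilde{\mathbb P}_0$ from the probability measure $e^Y\widetilde{\mathbb P}_0$ is $I_{\beta^\circ}-\sum_k\beta_k^\circ\mathbb E_kY$. This is $o(\iota)$ by Theorem 1 and (C1). The squared Hellinger distance is at most the KL divergence, so
$$\mathbb E_0\big(e^{Y/2}-\sqrt{L_{\beta^\circ}}\big)^2=o(\iota).$$
Put $s=e^{Y/2}-1$. By Lemma 2, Theorem 1 and (U), the variables $s^2/\iota$ are uniformly integrable and $2\mathbb E_0s^2\sim\iota$.

The ratio $h(Y)/(2s^2)$ is bounded on $\{Y\ge-1\}$ and tends to $1$ as $Y\to0$. Uniform integrability also gives $\widetilde{\mathbb P}_0(Y<-1)=o(\iota)$. By (U), there are $\epsilon_n\to0$ such that
$$\Lambda(b)\le\big(1+\epsilon_n(1+b)\big)\iota\quad\text{for all }b>0.\tag{17}$$

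**Step 2: The threshold.** Fix $\varepsilon\in(0,1)$. Let $b_0>0$ solve $h(b_0)=\gamma\iota$, and put $b=(1+\varepsilon)b_0$. Since $h$ is convex and $h'\ge h$ on $[0,\infty)$,
$$h(b)\ge h(b_0)+\varepsilon b_0h'(b_0)\ge\gamma\iota\big(1+\varepsilon\max(1,b_0)\big).$$
By (17), the right side is at least $\gamma\Lambda(b)$ for all large $n$, uniformly in $\gamma$. Thus $b_\gamma\le b$, and it suffices to bound the delay of $T(Y,b)$.

**Step 3: Truncated moments.** Let $\eta=\varepsilon\min(1,b_0)$. Since $h(x)\le x^2$ on $[0,1]$, we have $\eta^2/\iota\ge\varepsilon^2\min(1/\iota,\gamma)\to\infty$. As $Y\le2s$, condition (C2) and uniform integrability give
$$\mathbb E_k[Y^2\mathbf 1\{Y>\eta\}]\le8\,\mathbb E_0[s^2\mathbf 1\{s>\eta/2\}]+o(\iota)=o(\iota).\tag{18}$$
Under $\widetilde{\mathbb P}_0$, both $L_k$ and $g(Y)\mathbf 1\{|Y|\le\eta\}/(2s^2)$ tend to $1$ in probability, where the ratio is read as $1$ when $s=0$. By (U),
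$$\mathbb E_k[g(Y)\mathbf 1\{|Y|\le\eta\}]\ge(1-o(1))\iota.\tag{19}$$

**Step 4: The delay.** Restarting the statistic from $0$ at the change point can only postpone the alarm. The same is true of replacing $Y$ by $Y'=\min(Y,\eta)$. We make both changes and call the resulting statistic $W'$.

For $0\le w<b$, put $x=w+\eta$. The function $y\mapsto g(y^+)$ is convex, so it lies above its tangent at $x$. For $|y|\le\eta$, its excess over that tangent at the point $x+y$ is exactly $e^{-x}g(y)$. Also $(w+Y')^++\eta\ge(x+Y')^+$, and $g$ increases on $[0,\infty)$. Hence
$$g\big((w+Y')^++\eta\big)-g(x)\ge(1-e^{-x})Y'+e^{-x}g(Y)\mathbf 1\{|Y|\le\eta\}.$$
We have $1-e^{-x}\le3\eta/\varepsilon$ and $Y-Y'\le Y^2\mathbf 1\{Y>\eta\}/\eta$. So the $\mathbb E_k$-expectation of the right side is at least
$$\min\big\{\mathbb E_kY,\ \mathbb E_k[g(Y)\mathbf 1\{|Y|\le\eta\}]\big\}-\frac3\varepsilon\,\mathbb E_k[Y^2\mathbf 1\{Y>\eta\}].$$
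By (C1), (18) and (19), this is at least $(1-o(1))\iota$, uniformly in $w$ and $k$.

Thus, under every trajectory and labeling, $g(W'+\eta)$ has drift at least $(1-o(1))\iota$ until the alarm. It never exceeds $g(b+2\eta)$. Optional stopping gives
$$\mathrm{WADD}(T(Y,b))\le(1+o(1))\frac{g((1+3\varepsilon)b_0)}{\iota}\le(1+o(1))(1+3\varepsilon)^2\,\frac{\Psi(\gamma\iota)}{\iota},$$
where we used that $g(x)/x^2$ is decreasing. Now let $\varepsilon\to0$.

**Step 5: The two statistics satisfy (C1) and (C2).** For $Y^{\rm P}$, condition (C1) is part of Lemma 3. By (11), $\widetilde{\mathbb P}^k(L_k>2)\le2\mathbb E_0(L_k-1)^2=O(1/n)$. The Cauchy–Schwarz inequality and Lemma 3 then bound the expectation in (C2) by $O(n^{-r-1/2}\log^{2r}n)=o(\iota)$.

For $Y=\log L_{\beta^*}$, condition (C1) follows from (1) and Theorem 1. Let $M=\max_lL_l$, and let $G_l$ be $G_\beta$ at the $l$th vertex of $\Delta$. We have $(\log M)^2\le M$ when $M\ge1$. By (11) and Jensen's inequality, for a constant $C_r$,
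$$\mathbb E_k[(Y^+)^2\mathbf 1\{L_k>2\}]\le\mathbb E_0[M^2\mathbf 1\{M>2\}]\le C_r\sum_l\mathbb E\big[\big((G_l-\tfrac12)^+\big)^{2r}\big].$$
Using (A4), split $\rho_l$ into a bounded centered function and a centered function with $L^{2r}$ norm at most $\varepsilon'$. The first part contributes an exponentially small amount by Hoeffding's inequality. The second contributes $O((\varepsilon')^{2r}n^{-r})$ by the Marcinkiewicz–Zygmund inequality. Since $\varepsilon'$ is arbitrary, (C2) holds.

### Part 3

Fix $n$ and let $Y=\log L_{\beta^*}$. The function $\Lambda$ is affine and positive, so $b_\gamma\sim\log\gamma$. By (1) and monotone convergence, $c_\eta=\min_k\mathbb E_k[\min(Y,\eta)]$ has a limit of at least $I_{\beta^*}$ as $\eta\to\infty$.

After the change, $W$ dominates the partial sums of $\min(Y,\eta)$. These sums have drift at least $c_\eta$ and stay below $b_\gamma+\eta$ up to their first passage over $b_\gamma$. Optional stopping gives $\mathrm{WADD}(T_*)\le(b_\gamma+\eta)/c_\eta$ for all large $\eta$. Let $\gamma\to\infty$ and then $\eta\to\infty$. ∎
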